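# Least Squares Model Averaging with Unknown Variance: The Exact Minimax Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model average prediction criterion of Xie (2012) chooses weights without a preliminary estimate of the error variance. This paper asks how close any procedure that does not know the variance can come to the best average of a given set of models. The models may be non-nested and may all be misspecified. We consider in-sample squared error, fixed regressors and independent homoskedastic errors. The answer is the factor $\Lambda_n=n/\min_w\operatorname{Tr}[(I-P(w))^2]$, where $P(w)$ is the averaged projection matrix. We propose an estimator with no tuning parameter whose loss is at most $\Lambda_n$ times the best attainable loss, up to a remainder that we bound under a fourth moment condition. For normal errors, we prove that $\Lambda_n$ is the asymptotic minimax factor among all estimators when a remainder of order $o(\mathbb E\|y\|^2)$ is allowed. This requires that the smallest model has $o(n)$ regressors, the largest has at most a fixed fraction below one of $n$, and the number of models is subexponential in $n$. A known variance would allow the factor one. In a three-model example, the prediction criterion, jackknife averaging and the usual versions of Mallows averaging all have strictly larger worst-case factors.

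**JEL classification:** C13, C52

**Keywords:** Model Averaging, Unknown Variance, Non-nested Models, Oracle Inequality, Minimax

## 1 Introduction

A model average is usually judged against the best weights that could have been chosen with knowledge of the regression function. Those weights trade bias against variance, so they depend on the variance of the errors. If every candidate model omits something, the residuals contain both noise and omitted signal, and the two may be impossible to separate.

The Mallows model average (MMA) of Hansen (2007) takes the error variance as an input. Its asymptotic optimality was extended to non-nested models and continuous weights by Wan, Zhang and Zou (2010), and further conditions were given by Zhang (2021). Bellec (2018) and Peng (2025) obtained finite sample risk bounds, and Peng (2026) studied minimax rates for the additive remainder. When the variance is estimated, the available optimality results need the estimate to be accurate or the models to be small. For example, the bounds of Peng (2025) contain the error of the variance estimator, and Wan et al. (2010) require the largest model to have $O(\sqrt n)$ regressors.

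Other methods avoid this input. The jackknife model average (JMA) of Hansen and Racine (2012) is optimal when all leverages vanish, which forces every model to have $o(n)$ regressors. Xie (2012, 2015) proposed the model average prediction criterion (MAPC), an averaging version of the criterion of Amemiya (1980). Xie (2012) writes MAPC as a Mallows criterion whose variance estimate is updated with the weights, and presents the absence of a preliminary estimate as its advantage. The optimality theorem stated there also concerns models with $o(n)$ regressors. We do not use that theorem.

The closest work on unknown variance takes the best single model as its benchmark. Giraud (2008) and Baraud, Giraud and Huet (2009) proved oracle inequalities for Gaussian errors with leading constants greater than one. Their remainders depend only logarithmically on the number of models. Bellec (2018, Theorem 6.2) obtained the constant one, given a variance estimate with relative error at most $1/8$. Arlot and Bach (2009) estimated the variance when the candidates include a nearly unbiased fit. Ando and Komaki (2023) studied averages of large models under a random design and out-of-sample loss. To our knowledge, the best constant against the averaging benchmark has not been determined when the variance is unknown.

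In this paper, we ask what guarantee is available to a procedure that, like MAPC, is given no information about the variance. The answer depends on the candidate models through one computable number, $\Lambda_n$. If the largest model uses a fraction $q$ of the observations, then $\Lambda_n$ equals $1/(1-q)$ for nested models and can reach $1/(1-q)^2$ for non-nested ones. We construct an estimator that attains this factor, and we show that no estimator improves on it under the conditions of Theorem 4. The upper bound is the main step. It needs no correct model and no model that nests the others, and the total number of regressors may exceed $n$.

Section 2 defines the estimator. Section 3 gives the upper and lower bounds. Section 4 compares the estimator with existing methods in an example that can be solved exactly, and Section 5 concludes. All proofs are in Appendix A.

## 2 A Constrained Mallows Criterion

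We observe
$$y=\mu+u,$$
where $\mu\in\mathbb R^n$ is fixed and unrestricted, and the errors have mean zero and variance $\sigma^2>0$. There are $M$ approximation models with fixed regressors. Model $m$ has projection matrix $P_m$ of rank $k_m<n$, and we write $Q_m=I-P_m$. The smallest and largest ranks are $k_{\min}$ and $k_{\max}$.

For $w$ in the unit simplex $H_M$, let $P(w)=\sum_m w_mP_m$ and $Q(w)=I-P(w)$. Define
$$k(w)=\operatorname{Tr}P(w),\qquad p(w)=\operatorname{Tr}[P(w)^2],\qquad \nu(w)=\operatorname{Tr}[Q(w)^2].$$
The residual sum of squares, squared bias, loss and risk of the average $P(w)y$ are
$$S(w)=\|Q(w)y\|^2,\qquad B(w)=\|Q(w)\mu\|^2,$$
$$L(w)=\|P(w)y-\mu\|^2,\qquad R(w)=B(w)+\sigma^2p(w).$$
Let $R_m$ be the risk of model $m$, and let $\xi_n=\min_{H_M}R(w)$.

The Mallows criterion with variance input $s\ge0$, centered so that it estimates the risk, is
$$C_s(w)=S(w)+2s\,k(w)-ns=S(w)-s\,\nu(w)+s\,p(w).\tag{1}$$
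Xie (2012) estimates the variance at $w$ by $S(w)/(n-k(w))$, and MAPC minimizes
$$S(w)\,\frac{n+k(w)}{n-k(w)}.$$

Because $Q(w)$ is not idempotent, the residual degrees of freedom are $\nu(w)$ rather than $n-k(w)$. Indeed, $\mathbb ES(w)=B(w)+\sigma^2\nu(w)$. Each ratio $S(w)/\nu(w)$ therefore estimates an upper bound on $\sigma^2$, and we take the smallest:
$$\tilde\sigma^2=\min_{w\in\mathcal W}\frac{S(w)}{\nu(w)}.\tag{2}$$
We denote a minimizer by $\tilde w$. The default choice is $\mathcal W=H_M$. More generally, $\mathcal W$ may be any compact, possibly data-dependent subset of $H_M$ that contains a minimizer of $C_s$ for every $s\ge0$. This allows the non-convex problem (2) to be reduced to a one-dimensional search along the path of Mallows solutions.

We define the constrained Mallows model average (CMMA) as $P(\hat w)y$, where
$$\hat w\in\arg\min\left\{C_{\tilde\sigma^2}(w):\ w\in H_M,\ S(w)\le n\tilde\sigma^2\right\}.\tag{3}$$
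Problem (3) is convex, and $\tilde w$ is feasible for it. The objective is appropriate if the true variance is as large as $\tilde\sigma^2$. The constraint limits the damage if the true variance is much smaller.

The ingredients are classical. Residual degrees of freedom for linear smoothers are discussed by Buja, Hastie and Tibshirani (1989). Equation (2) extends the minimum residual variance rule of Theil (1961) from models to averages. The constraint is a form of the discrepancy principle of Morozov (1966).

The constant that governs our results is
$$\Lambda_n=\frac{n}{\min_{w\in H_M}\nu(w)}.\tag{4}$$
It depends only on the regressors. Since $\nu(w)=\sum_{m,l}w_mw_l\operatorname{Tr}(Q_mQ_l)$, it is found by solving one convex quadratic program.

## 3 Asymptotic Properties

We first prove a finite sample oracle inequality for CMMA. We then derive its asymptotic consequences and show that its leading constant cannot be reduced.

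### 3.1 An Oracle Inequality

The first two lemmas are algebraic.

**Lemma 1** *For every $w\in H_M$,*

*(i) $p(w)\le k(w)\le\sqrt{n\,p(w)}$ and $\nu(w)\le n-k(w)$;*

*(ii) $\sqrt{\nu(w)}\ge\sqrt n-\sqrt{p(w)}$.*

*Moreover,*

*(iii) $(1-k_{\max}/n)^{-1}\le\Lambda_n\le(1-k_{\max}/n)^{-2}$. The left inequality is an equality if one candidate nests all the others. The right inequality is an equality if the candidates include mutually orthogonal models of rank $k_{\max}$ that together span $\mathbb R^n$.*

**Lemma 2** *For every $y$, there is a $\lambda\in[0,\tilde\sigma^2]$ with properties (i) and (ii).*

*(i) The vector $\hat w$ minimizes $C_\lambda$ over $H_M$. If $\lambda<\tilde\sigma^2$, then $\lambda>0$ and $S(\hat w)=n\tilde\sigma^2$.*

*(ii) For every $w\in\mathcal W$ and every $s\in[0,\lambda]$,*
$$C_s(\hat w)\le\frac{n}{\nu(w)}\,C_s(w).$$

*(iii) If the models are nested and $\mathcal W=H_M$, then $\tilde\sigma^2=\min_m\|Q_my\|^2/(n-k_m)$, and the constraint in (3) is redundant.*

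Part (ii) explains the construction. A single weight vector has nearly minimal estimated risk for a whole interval of variances, so we need not know which of them is correct. Part (iii) says that, for nested models, CMMA is MMA with the variance taken from the model with the highest adjusted $R^2$.

**Assumption 1** *The $u_i$ are independent, with $\mathbb Eu_i=0$, $\mathbb Eu_i^2=\sigma^2$ and $\mathbb E|u_i|^{4G}\le\kappa\sigma^{4G}$, for a fixed integer $G\ge1$ and a fixed constant $\kappa$.*

Taking $G=1$ requires only fourth moments. Define
$$\Delta_n=\min\left\{\sigma^2M^2,\ \ \sigma^2+\sigma\Big(M\sum_{m=1}^MR_m^G\Big)^{1/(2G)}\right\}.$$
The next lemma collects the stochastic approximations. Its proof uses the arguments of Wan et al. (2010) and Zhang (2021).

**Lemma 3** *Let Assumption 1 hold, and let $\bar s=u^\top u/n$. There is a random variable $\eta\ge0$ such that, with $r(w)=(R(w)+\eta^2)^{1/2}$,*
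$$\sqrt n\,|\bar s-\sigma^2|\le\sigma\eta,\qquad|L(w)-R(w)|\le\eta\,r(w),\qquad|C_{\bar s}(w)-R(w)|\le\eta\,r(w)\tag{5}$$
*for all $w\in H_M$. It satisfies $\mathbb E\eta^2\le c\,\Delta_n$, where $c$ depends only on $G$ and $\kappa$. If the errors are normal, it also satisfies, for an absolute constant $c$,*
$$\mathbb E\eta^2\le c\Big[\sigma\big(\max_mR_m\,\log(2M)\big)^{1/2}+\sigma^2\log(2M)\Big].\tag{6}$$

**Theorem 1** *Let Assumption 1 hold, and let $\eta$ be as in Lemma 3. For every $n$, every $\mu$ and every realization of the errors,*
$$\sqrt{L(\hat w)}\le\min_{w\in\mathcal W}\sqrt{\frac{n}{\nu(w)}\,L(w)}+26\,\Lambda_n\eta,\tag{7}$$
$$\sqrt{L(\hat w)}\le\sqrt{\Lambda_n\min_{w\in H_M}L(w)}+30\,\Lambda_n\eta.\tag{8}$$
*In particular, $\sqrt{\mathbb EL(\hat w)}\le\sqrt{\Lambda_n\xi_n}+30\Lambda_n\sqrt{\mathbb E\eta^2}$.*

Theorem 1 contains no term for the accuracy of $\tilde\sigma^2$, which may exceed $\sigma^2$ by an arbitrarily large factor. In (7), each competing average is charged for its own degrees of freedom. Large candidate models thus leave the leading constant near one whenever the best average makes little use of them.

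### 3.2 Asymptotic Optimality

All limits are taken as $n\to\infty$. The models, $M$, $\mu$ and $\sigma$ may depend on $n$.

**Assumption 2** *$\limsup k_{\max}/n<1$.*

By Lemma 1 (iii), Assumption 2 is equivalent to boundedness of $\Lambda_n$.

**Assumption 3** *$\Delta_n/\xi_n\to0$.*

For fixed $\sigma$, Assumption 3 holds under the condition $M^2/\xi_n\to0$ of Zhang (2021). It also holds under the condition $\xi_n^{-2G}M\sum_mR_m^G\to0$ of Wan et al. (2010), which Xie (2012) adopts. These are the conditions used to prove the optimality of MMA when the variance is known.

**Theorem 2** *Let Assumptions 1, 2 and 3 hold. Then*
$$\frac{L(\hat w)}{\min_{H_M}L(w)}\le\Lambda_n+o_p(1).$$
*If also $k_{\max}/n\to0$ or $\xi_n/(n\sigma^2)\to0$, then the ratio converges to one in probability.*

Within these assumptions, CMMA can lose efficiency only when some model is of the order of the sample size and even the best average is inconsistent. We now show that some loss is then unavoidable.

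### 3.3 The Minimax Ratio

The next result applies to every measurable estimator $\hat\mu=\hat\mu(y)$, whether or not it is a model average. It uses the familiar fact that a Gaussian random signal cannot be distinguished from noise. See Verzelen and Gassiat (2018) for arguments of this kind.

**Theorem 3** *Let the errors be independent and normal, and fix $w\in H_M$. Suppose that $\mathbb E\|\hat\mu\|^2\le\delta n$ when $\mu=0$ and $\sigma=1$, where $\delta\le1$. Suppose also that*
$$\mathbb E\|\hat\mu-\mu\|^2\le b\,R(w)+\epsilon\,\mathbb E\|y\|^2\qquad\text{for all }\mu\text{ and all }\sigma>0.$$
*Then*
$$b\ge\frac{n}{\nu(w)}\Big[(1-\sqrt\delta)^2-\epsilon\Big].$$

Hence an estimator that is consistent under pure noise cannot asymptotically improve the factor $n/\nu(w)$ in (7) at any weight vector.

To compare worst cases, we define
$$\rho_n(\hat\mu)=\sup_{\mu\in\mathbb R^n,\ \sigma>0}\ \frac{\mathbb E\|\hat\mu-\mu\|^2}{\xi_n+a}.\tag{9}$$
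The allowance $a$ absorbs the remainder when $\xi_n$ is very small. We consider two choices:

(a) $a=a_n\sigma^2$, where $a_n/M^2\to\infty$ and $a_n/n\to0$;

(b) $a=\epsilon_n\mathbb E\|y\|^2$, where $\epsilon_n\to0$ and $\log(2M)/(n\epsilon_n^2)\to0$.

Choice (a) is available when $M^2=o(n)$. Choice (b) is available when $\log M=o(n)$.

**Assumption 4** *The errors are independent and normal, and $k_{\min}/n\to0$.*

The second part holds, for example, if one candidate contains only a fixed set of core regressors.

**Theorem 4** *Let Assumptions 2 and 4 hold, and let $a$ be as in (a) or (b). Then*

*(i) $\inf_{\hat\mu}\rho_n(\hat\mu)=\Lambda_n+o(1)$, where the infimum is over all estimators;*

*(ii) CMMA has $\rho_n=\Lambda_n+o(1)$;*

*(iii) the infeasible MMA estimator that uses the true variance has $\rho_n\le1+o(1)$;*

*(iv) $\inf_{\hat\mu}\rho_n(\hat\mu)\to1$ if and only if $k_{\max}/n\to0$.*

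Theorem 4 holds for each sequence of designs, and not only for the least favorable one. Part (iii) shows that any excess of $\Lambda_n$ over one is due to the unknown variance. Part (iv) shows that the customary requirement $k_m/n\to0$ is exactly what uniform optimality needs.

As an illustration, suppose that the candidates include a small model and that the largest has $n/2$ regressors. The minimax ratio is 2 if the candidates are nested. It is 4 if they include two orthogonal models of that size.

## 4 Finite Sample Performance

We compare CMMA with existing methods in a design where the weights can be found by hand. The comparison is analytical and involves no simulation.

Let $n\ge8$ be a power of two. From an $n\times n$ Hadamard matrix, take three disjoint groups $A_0,A_1,A_2$ of $n/8$ columns each. Model 0 has no regressors, model 1 uses $A_0$ and $A_1$, and model 2 uses $A_0$ and $A_2$. Every leverage in models 1 and 2 equals $1/4$. With $t=w_1+w_2$,
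$$\frac{\nu(w)}{n}=1-\frac t2+\frac{t^2+w_1^2+w_2^2}{8}.$$
The minimum is $11/16$, attained at $w_1=w_2=1/2$. Therefore $\Lambda_n=16/11\approx1.455$.

We use three means, all orthogonal to $A_0$. Their squared lengths in the span of $A_1$, in the span of $A_2$, and orthogonal to all the regressors are $n$ times
$$\text{I: }\left(\tfrac14,\tfrac14,\tfrac12\right),\qquad\text{II: }\left(\tfrac14,\tfrac14,\tfrac58\right),\qquad\text{III: }(1,0,0).$$
Besides MAPC, JMA and MMA, we consider generalized cross-validation (GCV), which minimizes $S(w)/(n-k(w))^2$.

**Proposition 1** *Let the errors be independent and normal. In this design, for every $n$, the weights and the ratio $\mathbb EL/\xi_n$ of each method have the limits in Table 1 as $\sigma\to0$.*

Table 1: Limiting Weights and Risk Ratios

| Method | Mean | $(w_1,w_2)$ | Ratio |
|---|---|---|---|
| MAPC | I | $(0,0)$ | $8/5$ |
| GCV | I | $(0,0)$ | $8/5$ |
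| JMA | I | $(0,0)$ | $8/5$ |
| MMA, variance from all regressors | II | $(0,0)$ | $3/2$ |
| MMA, variance from model 2 (a largest model) | III | $(2/3,0)$ | $\infty$ |
| MMA with $\tilde\sigma^2$, $\mathcal W=H_M$, no constraint | I | $(1/11,1/11)$ | $884/605\approx1.461$ |

Each entry is a lower bound on the worst-case ratio (9) under allowance (a), and each exceeds $16/11$. By Theorem 4, the worst-case ratio of CMMA over all means and variances converges to $16/11$. None of the listed methods is therefore asymptotically minimax. The last row shows that the constraint in (3) cannot be dropped for non-nested models.

## 5 Conclusion

When all candidate models may be misspecified, not knowing the error variance has a price that can be computed from the regressors. Under the conditions of Theorem 4, that price is $\Lambda_n$. MAPC does not attain it in general. It is attained by estimating the variance with the residual degrees of freedom $\nu(w)$, taking the smallest such estimate, and constraining the Mallows fit accordingly.

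Our upper bound also holds when the smallest model is proportional to the sample size, but we have not determined the minimax constant in that case. We have not optimized the remainder, and we do not treat heteroskedastic errors or out-of-sample loss.

## A Proof

**Proof of Lemma 1.** The eigenvalues of $P(w)$ lie in $[0,1]$, so $p\le k$. The Cauchy–Schwarz inequality gives $k\le\sqrt{np}$, and $\nu=n-2k+p\le n-k$. Part (ii) is the triangle inequality for the Frobenius norm.

For (iii), the largest model has $\nu=n-k_{\max}$, while $\nu(w)\ge(n-k(w))^2/n$ for every $w$. If one candidate nests all the others, $Q(w)$ is the identity on a subspace of dimension $n-k_{\max}$, so $\nu(w)\ge n-k_{\max}$. In the orthogonal case, equal weights on the spanning models give $Q(w)=(1-k_{\max}/n)I$. ∎

**Proof of Lemma 2.** For (i), take $\lambda=0$ if $\tilde\sigma^2=0$. If $k(\tilde w)=0$, then $n\tilde\sigma^2=\|y\|^2\ge S(w)$ for all $w$, and we take $\lambda=\tilde\sigma^2$. Otherwise, $S(\tilde w)=\tilde\sigma^2\nu(\tilde w)<n\tilde\sigma^2$, so Slater's condition holds. There is then a multiplier $\gamma\ge0$ such that $\hat w$ minimizes $(1+\gamma)S+2\tilde\sigma^2k$ over $H_M$, and the constraint binds if $\gamma>0$. Take $\lambda=\tilde\sigma^2/(1+\gamma)$.

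For (ii), let $\theta=n/\nu(w)\ge1$. At $s=0$,
$$C_0(\hat w)=S(\hat w)\le n\tilde\sigma^2\le\theta S(w)=\theta C_0(w).$$
At $s=\lambda$, we have $\lambda\le S(w)/\nu(w)$, so (1) gives $C_\lambda(w)\ge0$. Hence
$$C_\lambda(\hat w)\le C_\lambda(w)\le\theta C_\lambda(w).$$
Both sides of the claimed inequality are affine in $s$, so it holds on $[0,\lambda]$.

For (iii), order the models by inclusion. Then $Q_mQ_l=Q_{\max(m,l)}$, so $Q(w)^2$ is a convex combination of the $Q_m$. The ratio $S/\nu$ is therefore minimized at a single model $j$. Let $w$ minimize $C_{\tilde\sigma^2}$ over $H_M$. Its directional derivative toward model $j$ is nonnegative, which gives
$$S(w)\le y^\top Q(w)Q_jy+\tilde\sigma^2(k_j-k(w))\le y^\top Q_jy+\tilde\sigma^2k_j=n\tilde\sigma^2.\qquad∎$$

**Proof of Lemma 3.** By rescaling, let $\sigma=1$. Suppressing $w$, define
$$Z_1=u^\top P^2u-p,\quad Z_2=\mu^\top QPu,\quad Z_3=\mu^\top Qu,\quad Z_4=u^\top Pu-k,$$
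and let $Z=|Z_1|+2|Z_2|+2|Z_3|+2|Z_4|$. Expanding the squares gives
$$L-R=Z_1-2Z_2,\qquad C_{\bar s}-L=2Z_3-2Z_4+2(\bar s-1)k.$$
Set
$$\eta_0=\sqrt n\,|\bar s-1|,\qquad\zeta=\min\Big\{\sup_wZ/\sqrt R,\ \sup_w\sqrt Z\Big\},\qquad\eta=\zeta+2\eta_0,$$
with $0/0=0$. Then $Z\le\zeta r$, and Lemma 1 (i) gives $|\bar s-1|k\le\eta_0r$. This proves (5). Since $\mathbb E\eta_0^2\le\kappa$, it remains to bound $\mathbb E\zeta^2$.

*First bound.* For any matrix $A$, we have $\operatorname{Var}(u^\top Au)\le2\kappa\|A\|_F^2$. Let $A_1,\dots,A_J$, with $J\le M$, be a Frobenius-orthonormal basis for the span of the $P_m$. Write $P(w)^2=\sum_mw_mP_mP(w)$ and expand $P(w)$ in this basis. The Cauchy–Schwarz inequality gives
$$\sup_w\frac{Z_1^2}{p}\le\sum_{m=1}^M\sum_{j=1}^J\big(u^\top P_mA_ju-\operatorname{Tr}P_mA_j\big)^2.$$
The right side has expectation at most $2\kappa M^2$.

Likewise, let $b_j$ be an orthonormal basis for the span of the vectors $Q_m\mu$. Then $\sup_wZ_2^2/B\le\sum_{m,j}(b_j^\top P_mu)^2$, which has expectation at most $M^2$. The same expansions bound the expectations of $\sup_wZ_3^2/B$ and $\sup_wZ_4^2/p$ by $M$ and $2\kappa M$. Since $p\le R$ and $B\le R$, we obtain $\mathbb E\zeta^2\le cM^2$.

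*Second bound.* Each $Z_i(w)$ is a convex combination of variables $Y$ of the forms
$$u^\top P_mP_lu-\operatorname{Tr}P_mP_l,\qquad\mu^\top Q_mP_lu,\qquad\mu^\top Q_mu.$$
Hence $\zeta^2\le7\max|Y|$. For each $m$ there are at most $3M$ such variables, and the squared coefficients of each sum to at most $R_m$.

Theorem 2 of Whittle (1960) bounds the $2G$th moment of a centered linear or quadratic form in $u$ by a constant times the $G$th power of that sum. Under Assumption 1, the constant depends only on $G$ and $\kappa$. It follows that
$$\mathbb E\max|Y|\le c\Big(M\sum_mR_m^G\Big)^{1/(2G)}.$$

*Normal errors.* The symmetric part of $P_mP_l$ has eigenvalues in $[-1,1]$. Diagonalizing it shows that $\log\mathbb Ee^{tY}\le2t^2\max_mR_m$ for $|t|\le1/4$, and the linear forms satisfy the same bound. Thus
$$\mathbb E\max|Y|\le t^{-1}\log(6M^2)+2t\max_mR_m\qquad\text{for }0<t\le1/4.$$
Optimizing over $t$ gives (6). ∎

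**Proof of Theorem 1.** The argument is deterministic given (5). Rescale so that $\sigma=1$, and write $C=C_{\bar s}$, $\Lambda=\Lambda_n$ and $\tilde s=\tilde\sigma^2$. Let $w^*$ minimize $R$, and write $r_*$, $\hat r$ and $\tilde r$ for the values of $r$ at $w^*$, $\hat w$ and $\tilde w$. The function $r$ is convex, because it is the Euclidean norm of the affine map $w\mapsto(Q(w)\mu,P(w),\eta)$. Also, $p\le k\le\sqrt n\,r$.

We record four consequences of (5). The first three use $R=r^2-\eta^2$ and the fact that $x^2-Ax\le D^2$ implies $x\le A+D$ for $A,D\ge0$.

First,
$$\sqrt{L(v)}\le r(v)+\eta/2,\qquad r(v)\le\sqrt{L(v)}+2\eta.\tag{10}$$

Second, for $\theta\ge1$ and $A\ge0$,
$$C(v)\le\theta C(w)+A\,r(v)\quad\Longrightarrow\quad r(v)\le\sqrt\theta\,\big(r(w)+\eta/2\big)+A+\eta.\tag{11}$$
Indeed, the hypothesis gives $r(v)^2-(A+\eta)r(v)\le\theta(r(w)+\eta/2)^2$.

Third, for $D\ge0$,
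$$C(v)\le C(w)+D\quad\Longrightarrow\quad r(v)\le r(w)+\eta+D/r(v),\tag{12}$$
where the last term is omitted if $D=0$. Here the hypothesis gives $r(v)^2-r(w)^2\le\eta(r(v)+r(w))+D$.

Fourth, by (1),
$$S(v)-\bar s\,\nu(v)=(C(v)-R(v))+B(v)+(1-\bar s)p(v)\ge B(v)-2\eta\,r(v).\tag{13}$$

Fix $w\in\mathcal W$, and let $\theta=n/\nu(w)\in[1,\Lambda]$. We will prove that
$$\hat r\le\sqrt\theta\,\big(r(w)+\eta/2\big)+23\Lambda\eta.\tag{14}$$

*Large $\eta$.* Suppose that $\eta>\sqrt n/(10\Lambda)$. The constraint in (3), followed by (2) and (1), gives
$$C(\hat w)\le n(\tilde s-\bar s)+2\bar s\,k(\hat w)\le\theta C(w)+2\bar s\,k(\hat w).$$
Moreover, $\bar s\,k(\hat w)\le(\sqrt n+\eta)\hat r\le11\Lambda\eta\,\hat r$. Then (11) yields (14).

From now on, let $\eta\le\sqrt n/(10\Lambda)$. Since $r\le\sqrt B+\sqrt n+\eta$, the right side of (13) is at least $-2\eta\sqrt n-3\eta^2\ge-2.3\,\eta\sqrt n$. Evaluating at $\tilde w$ gives
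$$\bar s-\tilde s\le2.3\,\Lambda\eta/\sqrt n\le0.23.\tag{15}$$
As $\bar s\ge0.9$, we also have $\bar s\le2\tilde s$. Let $\lambda$ be as in Lemma 2. There are three cases.

*Case 1: $\lambda\ge\bar s$.* Lemma 2 (ii) gives $C(\hat w)\le\theta C(w)$, and (11) yields (14).

*Case 2: $\lambda=\tilde s<\bar s$.* Here $\hat w$ minimizes $C_{\tilde s}$. By (15),
$$C(\hat w)\le C(w^*)+2(\bar s-\tilde s)k(\hat w)\le C(w^*)+5\Lambda\eta\,\hat r.$$
Apply (11) with $\theta=1$. Since $r_*\le r(w)$, (14) follows.

*Case 3: $\lambda<\min(\bar s,\tilde s)$.* Now $\lambda>0$ and $S(\hat w)=n\tilde s$. Call $v\in H_M$ feasible if $S(v)\le n\tilde s$. For feasible $v$, the inequality $C_\lambda(v)\ge C_\lambda(\hat w)$ forces $k(v)\ge k(\hat w)$. Therefore
$$C(v)-C(\hat w)=C_\lambda(v)-C_\lambda(\hat w)+2(\bar s-\lambda)\big(k(v)-k(\hat w)\big)\ge0,$$
and (12) gives $\hat r\le r(v)+\eta$. It suffices to find a feasible $v$ with $r(v)\le r_*+21\Lambda\eta$.

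Let $e=S(w^*)-n\tilde s$. If $e\le0$, take $v=w^*$. Suppose that $e>0$.

We first bound $e$. The first-order condition for $w^*$ in the direction of $\tilde w$ gives
$$R(w^*)\le\mu^\top Q(w^*)Q(\tilde w)\mu+\operatorname{Tr}[P(w^*)P(\tilde w)]\le\tfrac12R(w^*)+\tfrac12B(\tilde w)+k(w^*).$$
Thus $R(w^*)-2k(w^*)\le B(\tilde w)$. By (5),
$$S(w^*)-n\bar s=C(w^*)-2\bar s\,k(w^*)\le B(\tilde w)+3\eta r_*.$$
By (13) and $1\le n/\nu(\tilde w)\le\Lambda$,
$$n(\tilde s-\bar s)=\frac{n}{\nu(\tilde w)}\big(S(\tilde w)-\bar s\,\nu(\tilde w)\big)\ge B(\tilde w)-2\Lambda\eta\,\tilde r.$$
Subtracting, and using $r_*\le\tilde r$, we obtain
$$e\le5\Lambda\eta\,\tilde r.\tag{16}$$
In particular, $\tilde r>0$.

Next we move from $w^*$ toward $\tilde w$. Lemma 1 (i) gives $S(\tilde w)\le n\tilde s-\tilde s\,k(\tilde w)$. Hence
$$t=\frac{e}{S(w^*)-S(\tilde w)}\in(0,1],\qquad t\,\bar s\,k(\tilde w)\le2t\,\tilde s\,k(\tilde w)\le2e.$$
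By convexity of $S$, the vector $v=(1-t)w^*+t\tilde w$ is feasible.

Since $S(\tilde w)<S(w^*)$, we have $C(\tilde w)\le C(w^*)+2\bar s\,k(\tilde w)$. Convexity of $r$, followed by (12) and (16), gives
$$r(v)\le r_*+t(\tilde r-r_*)\le r_*+\eta+\frac{2t\,\bar s\,k(\tilde w)}{\tilde r}\le r_*+\eta+\frac{4e}{\tilde r}\le r_*+21\Lambda\eta.$$
This completes the proof of (14).

Combining (14) with (10) gives (7). For (8), let $w^\circ\in\mathcal W$ minimize $C$ over $H_M$. By (12) and (10), for every $v\in H_M$,
$$r(w^\circ)\le r(v)+\eta,\qquad\sqrt{L(w^\circ)}\le\sqrt{L(v)}+3.5\,\eta.\tag{17}$$
Evaluating (7) at $w^\circ$ gives (8). The bound in expectation follows from Minkowski's inequality and $\mathbb E\min L\le\xi_n$. ∎

**Proof of Theorem 2.** Let $\sigma=1$. Lemma 3 and Assumption 3 give $\eta=o_p(\sqrt{\xi_n})$, and (10) gives $\sqrt{\min L}\ge\sqrt{\xi_n}-2\eta$. Since $\Lambda_n$ is bounded, the first claim follows from (8). If $k_{\max}/n\to0$, then $\Lambda_n\to1$ by Lemma 1 (iii).

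If $\xi_n/n\to0$, then (17) gives
$$\sqrt{p(w^\circ)}\le r(w^\circ)\le\sqrt{\xi_n}+2\eta=o_p(\sqrt n).$$
Lemma 1 (ii) then implies $n/\nu(w^\circ)\to_p1$. Now apply (7) at $w^\circ$ and use (17). ∎

**Proof of Theorem 3.** Fix $h\in(0,1)$. Draw $\mu\sim N(0,hI)$ independently of the errors, and set $\sigma^2=1-h$. Marginally $y\sim N(0,I)$, which is also its distribution when $\mu=0$ and $\sigma=1$. So $\mathbb E\|\hat\mu\|^2\le\delta n$ under the joint distribution.

The average of $R(w)$ over $\mu$ is $h\nu(w)+(1-h)p(w)$. Minkowski's inequality and the assumed bound give
$$\sqrt{hn}\le\sqrt{\mathbb E\|\hat\mu\|^2}+\sqrt{\mathbb E\|\hat\mu-\mu\|^2}\le\sqrt{\delta n}+\sqrt{b\,[h\nu(w)+(1-h)p(w)]+\epsilon n}.$$
Let $h\to1$ and rearrange. ∎

**Proof of Theorem 4.** We first show that $\mathbb E\eta^2\le\tau_na$ for a sequence $\tau_n\to0$ that does not depend on $\mu$ or $\sigma$. Under (a), this follows from $\Delta_n\le\sigma^2M^2$. Under (b), both $R_m$ and $n\sigma^2$ are at most $\mathbb E\|y\|^2$. For large $n$, (6) then gives
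$$\mathbb E\eta^2\le2c\sqrt{\log(2M)/n}\;\mathbb E\|y\|^2,$$
which proves the claim. Theorem 1 and the Cauchy–Schwarz inequality now yield
$$\mathbb EL(\hat w)\le(\Lambda_n+900\Lambda_n^2\tau_n)(\xi_n+a).$$
Hence CMMA has $\rho_n\le\Lambda_n+o(1)$.

For the lower bound, note that $a\le\epsilon_n\mathbb E\|y\|^2$ in both cases, with $\epsilon_n=a_n/n$ under (a). Consider any estimator with $\rho=\rho_n(\hat\mu)\le\Lambda_n$. When $\mu=0$ and $\sigma=1$, we have $\xi_n\le k_{\min}$. For large $n$, Theorem 3 therefore applies at the minimizer of $\nu$, with
$$b=\rho,\qquad\delta=\Lambda_n(k_{\min}/n+\epsilon_n),\qquad\epsilon=\Lambda_n\epsilon_n.$$
Both $\delta$ and $\epsilon$ tend to zero, so $\rho\ge\Lambda_n-o(1)$ uniformly over such estimators. This proves (i) and (ii). Part (iv) follows from Lemma 1 (iii).

For (iii), let $\sigma=1$ and let $w^\dagger$ minimize $C_1$. By (5),
$$C(w^\dagger)\le C(w^*)+2\eta\big(r(w^\dagger)+r_*\big).$$
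As in (12), this gives $r(w^\dagger)\le r_*+3\eta$. By (10), $\sqrt{L(w^\dagger)}\le\sqrt{\xi_n}+5\eta$, and the argument for the upper bound applies again. ∎

**Proof of Proposition 1.** Each criterion is continuous in $(y,w)$. We show that it has a unique minimizer at $y=\mu$. The weights then converge as $\sigma\to0$, and the risks converge by dominated convergence. At $y=\mu$, the loss is $S(w)$ and the limit of $\xi_n$ is $\min S$. In this design, $k(w)=nt/4$.

*Mean I.* Here
$$S(w)/n=1-t/2+(w_1^2+w_2^2)/4\ge1-t/2+t^2/8,$$
and $\min S=5n/8$. For $t>0$,
$$(1-t/2+t^2/8)(1+t/4)-(1-t/4)=t^3/32>0,\qquad1-t/2+t^2/8>(1-t/4)^2.$$
So MAPC and GCV are uniquely minimized at $t=0$, where the loss is $n$.

For $m=1,2$, the jackknife residual is $\frac43Q_m\mu=\mu+d_m$, where $d_m=\frac13\mu-\frac43P_m\mu$. The vectors $d_1$ and $d_2$ are linearly independent and orthogonal to $\mu$. The JMA criterion is proportional to $\|\mu\|^2+\|w_1d_1+w_2d_2\|^2$, so it is also uniquely minimized at $t=0$. These three methods have ratio $8/5$.

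For the last row, $\nu(w)-S(w)=nw_1w_2/4$. This difference is largest at $w_1=w_2=1/2$, where $\nu$ is smallest, so $\tilde\sigma^2=10/11$. The unconstrained minimizer of $C_{10/11}$ is $w_1=w_2=1/11$. Its loss is $221n/242$, and the ratio is $884/605$.

*Mean II.* The variance estimate from all the regressors equals one. Up to a constant, the Mallows criterion is $n(w_1^2+w_2^2)/4$, so $t=0$. The loss is $9n/8$, while $\min S=3n/4$.

*Mean III.* The variance estimate from model 2 is $4/3$. Up to a constant, the Mallows criterion is $n[(1-w_1)^2+2t/3]$, so $(w_1,w_2)=(2/3,0)$. The loss is $n/9$, while $\min S=0$. ∎

## References

Amemiya, T. (1980): "Selection of Regressors," *International Economic Review*, 21, 331–354.

Ando, R., and F. Komaki (2023): "On High-Dimensional Asymptotic Properties of Model Averaging Estimators," arXiv:2308.09476.

Arlot, S., and F. Bach (2009): "Data-Driven Calibration of Linear Estimators with Minimal Penalties," arXiv:0909.1884.

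Baraud, Y., C. Giraud, and S. Huet (2009): "Gaussian Model Selection with an Unknown Variance," *The Annals of Statistics*, 37, 630–672.

Bellec, P. C. (2018): "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Buja, A., T. Hastie, and R. Tibshirani (1989): "Linear Smoothers and Additive Models," *The Annals of Statistics*, 17, 453–510.

Giraud, C. (2008): "Mixing Least-Squares Estimators When the Variance Is Unknown," *Bernoulli*, 14, 1089–1107.

Hansen, B. E. (2007): "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Hansen, B. E., and J. S. Racine (2012): "Jackknife Model Averaging," *Journal of Econometrics*, 167, 38–46.

Morozov, V. A. (1966): "On the Solution of Functional Equations by the Method of Regularization," *Soviet Mathematics Doklady*, 7, 414–417.

Peng, J. (2025): "Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

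——— (2026): "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Theil, H. (1961): *Economic Forecasts and Policy*, 2nd ed. North-Holland, Amsterdam.

Verzelen, N., and E. Gassiat (2018): "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios," *Bernoulli*, 24, 3683–3710.

Wan, A. T. K., X. Zhang, and G. Zou (2010): "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156, 277–283.

Whittle, P. (1960): "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and Its Applications*, 5, 302–305.

Xie, T. (2012): "Least Squares Model Averaging by Prediction Criterion," Queen's Economics Department Working Paper No. 1299.

——— (2015): "Prediction Model Averaging Estimator," *Economics Letters*, 131, 5–8.

Zhang, X. (2021): "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.
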